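\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{natbib}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}[lem]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[lem]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\VR}{V^{\mathrm{REL}}}

\title{When is Whittle's relaxation asymptotically exact?\\ A limit theorem and undecidability for Markovian bandits\\ under sample-path constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policies for restless bandits are usually derived from, and measured against, Whittle's relaxation, in which constraints on every sample path are replaced by constraints on time averages. Results showing that the relaxation becomes exact in large systems assume that the constraints can be met in every state. This assumption can fail when the resources used by a bandit depend on its state.

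We consider continuous-time bandits with finitely many states and classes, finite rates and deterministic impulses, under any number of sample-path constraints. We show that feasibility is described by a convex cone, up to a margin that does not depend on the number of bandits. If the bandits are communicating and the initial state leaves spare capacity proportional to the size of the system, the scaled optimal cost converges to the value of Whittle's relaxation restricted to this cone. This limit can be computed to any accuracy. However, already with two constraints it is undecidable whether the limit equals Whittle's bound, and the limiting achievable region need not be semialgebraic. Exactness is also undecidable for the classical discrete-time problem, with two actions and at most half of the bandits active, if periodic bandits with an absorbing state are allowed.
\end{abstract}

\textbf{keywords:} Restless bandits, Whittle's relaxation, sample-path constraints, undecidability.

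\section{Introduction}

In a Restless Multi-Armed Bandit Problem (RMABP), many Markov decision processes compete for shared resources. The processes, called bandits, move independently once their actions are chosen, and interact only through constraints that must hold at all times. Since the joint problem is intractable, \citet{whittle} proposed to impose the constraints on average only. The resulting relaxation is a small linear program. It is the source of index policies, and its value is the benchmark in proofs of asymptotic optimality.

\citet{agv} compute Whittle's index for a model in continuous time with two notable features. Transitions may be instantaneous, and the resource used by a bandit is a general function of its state and action. Thus a bandit may hold a resource that the controller cannot take back at once. They assume that a feasible policy exists and then work with the relaxation. This leaves open when a feasible policy exists, and whether the relaxation describes the problem that one set out to solve.

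The two questions are linked. A constraint that holds with probability one must survive every finite sequence of transitions, however unlikely. For feasibility, chance therefore acts as an opponent, while the cost is governed by typical behaviour. The relaxation accounts only for the latter.

In this paper we answer both questions for any number of constraints, for bandits with finitely many states and classes whose impulses have deterministic destinations. We first show that the game against chance is described by one convex cone, up to a margin that is independent of the number of bandits (Theorem~\ref{th:cone}). For communicating bandits that start with proportional spare capacity, this gives the exact large-system limit (Theorem~\ref{th:limit}) and a sequence of linear programs that converges to it (Corollary~\ref{cor:lp}).

We then show that no finite description is available in general. Under the same assumptions and with only two constraints, no algorithm decides whether Whittle's relaxation is asymptotically exact. Moreover, there is a model in which no linear or semidefinite program describes the limiting achievable region (Theorem~\ref{th:two}). Finally, exactness is undecidable for the classical RMABP in discrete time, with its single bound on the number of active bandits (Theorem~\ref{th:classical}). This last result uses periodic bandits with an absorbing state.

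\subsection{Related literature}

A recent survey of RMABPs is \citet{nino}. Exactness of the relaxation was proved under a global attractor condition by \citet{ww} and \citet{verloop}. That condition was removed in \citet{hong23,hong24}, where the second paper needs only unichain and aperiodicity assumptions.

For several constraints and the average cost, the closest works are \citet{ga}, \citet{yan} and \citet{zhw}; see \citet{hong26} for faster rates. The general framework of \citet{ga} requires that the constraints can be met at every distribution of states. Their explicit policies for inequality constraints use an action that consumes nothing, and so do \citet{yan} and \citet{zhw}. We make neither assumption, and the limit that we obtain is in general not the value of the relaxation.

\citet{pt} proved that finite RMABPs are PSPACE-hard. Their result concerns a given number of bandits, and the large-system limit is the usual way around it. Our negative results concern the limit itself. They rest on the emptiness problem for probabilistic automata \citep{nh,rote}, which \citet{bt} used to obtain undecidability for products of matrices. In an RMABP all states are observed, each bandit has its own action and the constraints are linear, so the difficulty is to force the controller to carry out such a product.

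Several of our tools have earlier sources. Definition~\ref{def:ret} is modelled on the approachability condition of \citet{blackwell} and on discriminating domains in differential games \citep{card}. The proof of Theorem~\ref{th:cone} follows the extremal aiming method of \citet{ks}. With the Euclidean distance, the error bound of that method grows with the number of steps. We keep the error bounded forever by combining it with the greedy rule for the carpool problem \citep{ajtai}; see also \citet{barany}. Letting each bandit follow a simulated copy is an idea of \citet{hong23}. Games with a population of identical agents, all receiving the same action, are studied in \citet{bertrand}.

\section{Model description}\label{sec:model}

There are $L$ classes with $r$ bandits each, so $K=rL$ bandits in total. Other rational proportions are obtained by repeating classes. The classes have disjoint finite state spaces, whose union $\cS$ has $S$ elements. Each state has at most $A$ actions. A state-action pair $(i,a)$ is of one of two types.
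\begin{itemize}
\item A \emph{gradual} pair has finite transition rates $q^a(i,j)$, $j\neq i$, whose sum is at most $1$. It costs $C(i,a)\in[0,1]$ per unit of time and consumes a vector $f(i,a)\in[0,F]^d$ of $d$ resources.
\item An \emph{impulse} moves the bandit at once to a specified state, at a lump cost $C(i,a)\in[0,1]$. It consumes nothing.
\end{itemize}
From every state, a gradual pair can be reached by zero or more impulses. Given the actions, the bandits move independently. The model of \citet{agv} has $d=1$ and $A=2$. It also allows countable state spaces and impulses with random destinations, which we do not treat. The impulses in their applications are deterministic.

Decision epochs are time $0$, the transition times, and any alarm times set by the controller. Almost surely there must be finitely many of them in bounded intervals. At an epoch, the controller applies finitely many impulses and then gives each bandit a gradual action. A policy $\phi$ may use the history and may randomize. Let $N_k(t)$ and $a_k(t)$ be the state and gradual action of bandit $k$. The policy is \emph{feasible} for the budget $M\in\mathbb R^d$ if, with probability one,
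\begin{equation}\label{eq:hard}
\sum_{k} f(N_k(t),a_k(t))\le M\qquad\text{for all }t\ge0 .
\end{equation}
Inequalities between vectors are componentwise. We write $\one$ for a vector of ones, $e_i$ for a unit vector and $\|\cdot\|$ for the $\ell_1$ norm.

A \emph{population} is a vector $n\in\mathbb N^{\cS}$ that counts the bandits in each state; here the class sizes may be arbitrary. It is \emph{$M$-viable} if some policy started from $n$ is feasible for $M$. A population that a feasible policy reaches with positive probability is again viable.

The $r$-th system has budget $M=rm$ and initial population $n^r$. The cost of a policy is the upper limit, as $T\to\infty$, of its expected cost in $[0,T]$ divided by $T$. Let $C_r^*$ be the infimum of this cost over feasible policies. We will refer to two assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item Each class is communicating: any state of the class can be reached from any other with positive probability, under suitable actions.
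\item There is $\eta>0$ such that $n^r$ is $r(m-\eta\one)$-viable for all large $r$.
\end{enumerate}

\section{Relaxation and the large-system limit}\label{sec:limit}

For a gradual pair, let $P^a(i,j)=q^a(i,j)$ for $j\ne i$ and put the remaining probability on $i$. For an impulse, let $P^a(i,\cdot)$ be the point mass at its destination. Let $\cY$ be the polytope of vectors $y$, with entries $y(i,a)\in[0,1]$, that sum to one over the gradual pairs of each class and satisfy
\begin{equation}\label{eq:balance}
\sum_a y(j,a)=\sum_{i,a}y(i,a)P^a(i,j),\qquad j\in\cS .
\end{equation}
The entry $y(i,a)$ is a fraction of time for a gradual pair and a frequency for an impulse. Put $C(y)=\sum y(i,a)C(i,a)$. With sums over gradual pairs only, put $f(y)=\sum y(i,a)f(i,a)$ and $\bar y(i)=\sum_a y(i,a)$. Whittle's relaxation is the linear program
\[
\VR=\min\{C(y): y\in\cY,\ f(y)\le m\}.
\]
We call it \emph{exact} if $C_r^*/r\to\VR$.

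\subsection{Viable populations}

An \emph{option} of state $i$ is a gradual pair $o=(i',a)$ such that $i'$ can be reached from $i$ by zero or more impulses. Its \emph{exits} are $i'$ and the states $j$ with $q^a(i',j)>0$. A \emph{plan} for $x\in\mathbb R_+^{\cS}$ divides each mass $x_i$ into amounts $u(i,o)\ge0$ over the options of $i$. It consumes $f(u)=\sum u(i,o)f(o)$. A \emph{move} of the plan is a pair $(i,j)$ such that $j$ is an exit of some $o$ with $u(i,o)>0$.

\begin{defn}\label{def:ret}
Let $\Omega\subset\mathbb R_+^{\cS}$ be compact and convex, with $\|x\|$ constant on $\Omega$. We call $\Omega$ \emph{$M$-retaining} if, for every $p\in\mathbb R^{\cS}$, every maximizer $x$ of $p\cdot x$ on $\Omega$ has a plan $u$ with $f(u)\le M$ whose moves $(i,j)$ all satisfy $p_j\le p_i$. We put
\[
\Gamma=\{(x,M): x\text{ belongs to some $M$-retaining set}\}.
\]
\end{defn}

In words, at a point that is extreme in direction $p$, the controller can afford actions under which no bandit climbs in the order defined by $p$. The set $\Gamma$ depends only on $f$ and on the transition diagram. The next result shows that it describes systems of all sizes at once. All theorems are proved in the Appendices.

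\begin{thm}\label{th:cone}
In the model of Section~\ref{sec:model}, let $B=S^2(A+2)$.
\begin{enumerate}[label=(\roman*)]
\item $\Gamma$ is a closed convex cone.
\item If $n$ is $M$-viable, then $(n,M)\in\Gamma$.
\item If $(x,M)\in\Gamma$, then every population $n$ is viable for the budget $M+F\big(\|(n-x)^+\|+B\big)\one$.
\end{enumerate}
\end{thm}

In particular, if $kn$ is $kM$-viable for some integer $k\ge1$, however large, then $n$ is $(M+FB\one)$-viable. Over an infinite horizon, the indivisibility of the bandits costs only a constant amount of each resource.

\subsection{Expression of the limit}

We restrict the relaxation to the cone:
\[
\cY^*=\{y\in\cY: f(y)\le m,\ (\bar y,m)\in\Gamma\},\qquad V^*=\min_{y\in\cY^*}C(y).
\]

\begin{thm}\label{th:limit}
Assume (A1) and (A2). For any number $d$ of constraints,
\[
rV^*\le C_r^*\le rV^*+O\big(\sqrt{r\log r}\big)\qquad(r\to\infty).
\]
Hence Whittle's relaxation is exact if and only if one of its optimal solutions satisfies $(\bar y,m)\in\Gamma$.
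\end{thm}

Indexability, a unichain property and a global attractor are not required. To compute $V^*$, put $\beta=F(S+B)$. Let $\Pi_k$ be the convex hull of the $(km+\beta\one)$-viable populations with $k$ bandits per class, and consider the linear program
\[
V_k=\min\{C(y):y\in\cY,\ f(y)\le m,\ k\bar y\in\Pi_k\}.
\]

\begin{cor}\label{cor:lp}
Under (A1) and (A2), $0\le V^*-V_k\le \beta SA/(\eta k)$ for all $k\ge1$. For rational data, $V_k$ is computable, in time polynomial in $k$ when the model is fixed.
\end{cor}

\section{Undecidability of exactness}\label{sec:undec}

One may hope that finitely many additional inequalities always close the gap, or at least that the models without a gap can be recognized. Our main result excludes both. We call $\{\bar y:y\in\cY^*\}$ the \emph{achievable region}. By Theorem~\ref{th:limit}, for costs that depend only on the state, the limit is the minimum of a linear function over this set.

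\begin{thm}\label{th:two}
Consider the models of Section~\ref{sec:model} that have rational data and $d=2$ constraints, and satisfy (A1) and (A2).
\begin{enumerate}[label=(\roman*)]
\item It is undecidable whether Whittle's relaxation is exact.
\item There is such a model whose achievable region is not semialgebraic.
\end{enumerate}
Both statements hold for models without impulses, if the number of actions is unrestricted. Both also hold with two actions per state, if impulses are allowed.
\end{thm}

Projections, convex hulls and closures of semialgebraic sets are semialgebraic. For the model in (ii), therefore, no fixed finite system of linear, semidefinite or polynomial constraints gives the limit for all costs, even with auxiliary variables.

\begin{rmk}\label{rmk:one}
The second constraint is needed, because $\Gamma$ is polyhedral when $d=1$. Let $w_0=0$, and let $w_{t+1}(i)$ be the minimum over the options $o$ of $i$ of $\max\{f(o),\max_j w_t(j)\}$, where $j$ runs over the exits of $o$. The sequence is non-decreasing and takes finitely many values, so it stabilizes at some $w$. If $w\cdot n\le M$, the minimizing options and Lemma~\ref{lem:closed} show that $n$ is viable. Conversely, let $n$ be viable and let $v_k$ be the value of $w$ at the initial state of bandit $k$. Define its rank as the least $t$ with $w_t\ge v_k$ at its current state. An option with $f(o)<v_k$ has an exit of lower rank. After finitely many moves we thus reach a viable population whose plan in Lemma~\ref{lem:closed} gives each bandit $k$ a consumption of at least $v_k$. So $w\cdot n\le M$, and Theorem~\ref{th:cone} gives $\Gamma=\{(x,M):x\ge0,\ w\cdot x\le M\}$.
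\end{rmk}

In discrete time, one constraint is enough, and it can be the classical one. There are again finitely many classes of $r$ bandits, with $r$ even. Each class has a finite state space, a given initial state, two actions, and rational transition probabilities and costs. At most half of the bandits may be active in any slot. As before, $C_r^*$ is the optimal average cost, and $r\VR$ is the optimum when the constraint is imposed on the time average only.

\begin{thm}\label{th:classical}
For the classical discrete-time RMABP, it is undecidable whether $C_r^*/r\to\VR$. This remains so on instances for which $\VR=0$ and either $\sup_r C_r^*<\infty$ or $\liminf_r C_r^*/r>0$.
\end{thm}

The bandits in the proof are periodic and have an absorbing state. Some failure of ergodicity is unavoidable here, since the relaxation is exact in the unichain aperiodic case \citep{hong24}.

\section{Applications}

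\subsection{Machine repairman problem}
Consider a variant in which repairs cannot wait. A machine is off, running or broken, and costs $1$ per unit of time when off. On request, it starts or shuts down at rate $1/2$. A running machine breaks at rate $\psi\in(0,1/2]$ under either action. A broken machine needs a repairman immediately, and resumes at rate $1/2$. There are $r$ machines, initially off, and $rm$ repairmen, where $2\psi\le m<1$.

The relaxation never switches a machine off, so $\VR=0$. In Remark~\ref{rmk:one}, $w$ equals $0$ when the machine is off and $1$ otherwise. Hence $V^*=1-m$, however rare the breakdowns are.

\subsection{Congestion control of TCP flows}
Take the flows of \citet[Section 6.1]{agv}, with a maximal window size and with costs rescaled to $[0,1]$. Route them through a network of $d$ buffers, where a flow occupies its window in every buffer on its route. Repeated negative acknowledgements bring any window to $1$ instantaneously. Suppose that the buffer sizes $rm$ strictly exceed the load of these minimal windows. Then (A1) and (A2) hold, and every population with $r$ flows per class is viable. So $(\bar y,m)\in\Gamma$ for all $y\in\cY$, and the relaxation is exact on any network.

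\section{Conclusions and future research}

For finite communicating bandits with deterministic impulses and spare capacity, the large-system limit under sample-path constraints is Whittle's relaxation restricted to a convex cone. The limit can be approximated, but with two constraints its equality with Whittle's bound cannot be decided. We have not extended Theorem~\ref{th:cone} to random impulses, to countable state spaces or to discrete time. We also do not know whether Theorem~\ref{th:classical} holds for aperiodic bandits. The policy behind Theorem~\ref{th:limit} is designed for the proof, and simpler policies with the same limit would be of interest.

\appendix

\section{Proofs for the large-system limit}

\subsection{Proof of Theorem \ref{th:cone}}

Call a set $\cG$ of populations \emph{$M$-closed} if every $n\in\cG$ has an integer plan $u$ with $f(u)\le M$ such that $n-e_i+e_j\in\cG$ for all moves $(i,j)$ of $u$.

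\begin{lem}\label{lem:closed}
The $M$-viable populations form the largest $M$-closed set. Each of them has a feasible policy that sets no alarms and uses at most $3S^2$ impulses per bandit at each epoch.
\end{lem}

\begin{proof}
Let $n$ be viable. Fix a decision that a feasible policy takes at time $0$ with positive probability. It brings each bandit $k$ from its state $i_k$ to a gradual pair $(i_k',a_k)$, and so defines an integer plan with $f(u)\le M$. Let $j$ be an exit of $(i_k',a_k)$. The configuration with bandit $k$ in $j$ and every other bandit $l$ in $i_l'$ is reached with positive probability, so it is viable. It can be reached from $n-e_{i_k}+e_j$ by impulses. Hence the viable set is $M$-closed.

Conversely, let $\cG$ be $M$-closed and $n\in\cG$. Suppose that the plan of $n$ gives a bandit in state $i$ an option $(i',a)$ such that impulses cannot lead back from $i'$ to $i$. Move that bandit to $i'$. The new population is in $\cG$, and we repeat with its plan. Each bandit is moved fewer than $S$ times, since its set of states reachable by impulses shrinks. When no such option is left, execute the current plan. At the next transition, return the other bandits to the states they had before the execution. The population has then changed by one move of the plan, so it is again in $\cG$. Using shortest impulse paths gives the stated bound.
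\end{proof}

\emph{Part (i).} A multiple $t\Omega$ of an $M$-retaining set is $tM$-retaining. A maximizer of $p\cdot x$ on $\Omega+\Omega'$ is a sum of maximizers on $\Omega$ and $\Omega'$, and plans can be added. Hence $\Gamma$ is a convex cone.

Let $(x^k,M^k)\to(x^\infty,M)$, where $x^k$ lies in an $M^k$-retaining set $\Omega_k$. These sets are uniformly bounded. Along a subsequence, they converge in the Hausdorff metric to a compact convex set $\Omega\ni x^\infty$ of constant mass. Let $x$ maximize $p\cdot x$ on $\Omega$, so that $x$ is the Euclidean projection of $x+p$ on $\Omega$. The projection $\hat x^k$ of $x+p$ on $\Omega_k$ tends to $x$. It is a maximizer on $\Omega_k$ for $p^k=x+p-\hat x^k$, and $p^k\to p$. The corresponding plans $u^k$ converge along a subsequence to a plan $u$ for $x$ with $f(u)\le M$. Every move $(i,j)$ of $u$ is a move of $u^k$ for large $k$, so $p_j\le p_i$. Thus $\Omega$ is $M$-retaining and $\Gamma$ is closed.

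\emph{Part (ii).} Let $\Omega$ be the convex hull of the $M$-viable populations of size $\|n\|$. A maximizer of $p\cdot x$ on $\Omega$ is an average of viable maximizers. By Lemma~\ref{lem:closed}, each of these has a plan within the budget whose moves lead to viable populations, and hence satisfy $p_j\le p_i$. Averaging the plans shows that $\Omega$ is $M$-retaining.

\emph{Part (iii).} A single bandit is $F\one$-viable. By (i) and (ii), $(x'',F\|x''\|\one)\in\Gamma$ for every $x''\ge0$. Put
\[
x'=x+(n-x)^++S(A+2)\one,\qquad M'=M+F\big(\|(n-x)^+\|+B\big)\one .
\]
Then $x'$ lies in an $M'$-retaining set $\Omega$, and $v=x'-n$ satisfies $v\ge S(A+2)\one$.

Write $z(U)=\sum_{i\in U}z_i$ and $g(k)=2k(S-k)$, and define
\[
Z=\{z\in\mathbb R^{\cS}: z(\cS)=0,\ z(U)<g(|U|)\text{ for all }\emptyset\ne U\subsetneq\cS\}.
\]
This set is bounded and contains $0$, and $z_i<2S$ on $Z$. Its key property is that
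\begin{equation}\label{eq:greedy}
z\in Z,\quad z_j\le z_i\quad\Longrightarrow\quad z-e_i+e_j\in Z .
\end{equation}
Indeed, $z(U)$ increases only if $j\in U$ and $i\notin U$, and then by $1$. For such a set, with $k=|U|$,
\[
2z(U)=z(U\setminus\{j\})+z(U\cup\{i\})+z_j-z_i\le g(k-1)+g(k+1)=2g(k)-4 .
\]

Let $\cG$ be the set of populations $\nu$ with $\nu+v-\xi\in Z$ for some $\xi\in\Omega$. It contains $n$. By Lemma~\ref{lem:closed}, it suffices to prove that $\cG$ is $M'$-closed.

Fix $\nu\in\cG$. Among the $\xi\in\Omega$ with $z=\nu+v-\xi\in Z$, choose one that minimizes
\[
\Psi(z)=-\sum_{\emptyset\ne U\subsetneq\cS}\log\big(g(|U|)-z(U)\big).
\]
A minimizer exists because $\Psi$ tends to infinity at the relative boundary of $Z$. Put $p=\nabla\Psi(z)$. The set $Z$ is open in the hyperplane $z(\cS)=0$, and $\Omega$ has constant mass. So the first-order condition says that $\xi$ maximizes $p\cdot\xi$ over all of $\Omega$. Moreover, for $i\ne j$,
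\[
p_j-p_i=\sum_{U\subset\cS\setminus\{i,j\}}\left(\frac1{g(|U|+1)-z(U)-z_j}-\frac1{g(|U|+1)-z(U)-z_i}\right),
\]
which has the sign of $z_j-z_i$. Since $\Omega$ is retaining, $\xi$ has a plan $u$ with $f(u)\le M'$ whose moves all satisfy $z_j\le z_i$.

A state has at most $SA$ options, so
\[
\sum_o\lfloor u(i,o)\rfloor\ge\xi_i-SA=\nu_i+v_i-z_i-SA\ge\nu_i .
\]
Hence $\nu$ has an integer plan $u'\le u$, and $f(u')\le M'$ because $f\ge0$. Every move $(i,j)$ of $u'$ is a move of $u$. By \eqref{eq:greedy}, the same $\xi$ shows that $\nu-e_i+e_j\in\cG$. \qed

\subsection{Proof of Theorem \ref{th:limit}}

\emph{Lower bound.} Fix $r$ and a feasible policy. On each sample path, regard the numbers of impulses used in $[0,T]$ as a flow on $\cS$, and delete directed cycles from it. This preserves net flows and does not increase the cost. Afterwards, each impulse of a class is used at most $r$ times plus the number of gradual transitions of that class. Let $y^T$ consist of the expectations of these numbers and of the times spent in the gradual pairs, all divided by $rT$.

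The balance equations hold for $y^T$ up to $O(1/T)$. Hence $y^T$ has a limit point $y\in\cY$, with $f(y)\le m$, and the policy costs at least $rC(y)$. At every time the population is almost surely $rm$-viable. Theorem~\ref{th:cone}(i) and (ii) therefore give $(\bar y,m)\in\Gamma$. Thus $C_r^*\ge rV^*$.

The same argument, applied to (A2), gives a vector $y^\circ\in\cY$ with
\begin{equation}\label{eq:slater}
f(y^\circ)\le m-\eta\one,\qquad(\bar y^\circ,m-\eta\one)\in\Gamma .
\end{equation}

\emph{Parameters for the upper bound.} From now on $r$ is large, and implied constants depend only on the model and $\eta$. Put $h=\lfloor\sqrt{r/\log r}\rfloor$ and $G=\lfloor r/h\rfloor$. For $1\le t\le G$, let
\[
D_t=2SA\sqrt{th\log r},\qquad \delta_t=\frac{D_t+2+2Lh}{t}+S,\qquad
\Delta=F\Big(D_G+2Lh+\sum_{s=1}^G(\delta_s+B)\Big).
\]
The sequence $\delta_t$ decreases, and $\Delta=O(\sqrt{Gh\log r}+h\log r+G)=O(\sqrt{r\log r})$. Let $y^*$ attain $V^*$, and put
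\[
\theta=\Delta/(r\eta),\qquad y=(1-\theta)y^*+\theta y^\circ,\qquad m'=m-(\Delta/r)\one .
\]
Then $f(y)\le m'$, $(\bar y,m')\in\Gamma$ and $rC(y)\le rV^*+O(\Delta)$.

\emph{Groups.} Set aside $r-Gh<h$ bandits of each class. They use fixed options, consume at most $FLh\one$ and cost $O(h)$ per unit of time. The others form $G$ groups with $h$ bandits of each class. To \emph{deal} a collection of bandits into $t$ groups, list them by class and state and distribute them cyclically. Each state count of each group then differs from the average over these groups by at most $1$. Group $t$ is given the budget
\[
M_t=hm'+F(\delta_t+B)\one .
\]
Initially we deal the bandits into $G$ groups. By (A2) and Theorem~\ref{th:cone}, applied with $x=n^r/G$, each group is viable for
\[
(r/G)(m-\eta\one)+F(S+B)\one=h(m-\eta\one)+O(1)\le hm' .
\]
A group that is $M_t$-viable can be \emph{parked}, which means that it runs the policy of Lemma~\ref{lem:closed} for that budget.

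\emph{Simulated copies.} On the pairs with $y>0$, consider the chain that moves from $(i,a)$ to $(j,b)$ with probability $P^a(i,j)\,y(j,b)/\sum_{b'}y(j,b')$. By \eqref{eq:balance}, $y$ is an invariant measure, so all these pairs are recurrent. Hold each gradual pair until the next tick of a rate-one Poisson clock, and pass through impulses at once. Start the process from the restriction of $y$ to the gradual pairs of a class. We call it a \emph{copy}.

The restriction of an invariant measure to a subset is invariant for the chain observed on that subset. So a copy has the same law after each tick. It uses an impulse $(i,a)$ at mean rate at most $y(i,a)$.

A bandit in the same state as a copy can \emph{follow} it. Its own transitions drive the copy, and alarms supply the remaining ticks. A bandit in another state can \emph{chase} the copy, by always taking the first action of a shortest path to the state of the copy. By (A1), the two meet within one unit of time with probability bounded below, uniformly in $y$. Indeed, it suffices that the clock of the copy does not tick and that the bandit moves along the path. A chase therefore has mean duration $O(1)$.

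\emph{The policy.} The policy works in cycles. At the start of a cycle, group $t$ is $M_t$-viable for every $t$. We start new independent copies, one for each bandit in the groups. Call the copies \emph{typical} if, for every $t$, the vector that counts the copies of the first $t$ groups in each gradual pair is within $\ell_1$ distance $D_t$ of its mean.

The groups are treated in the order $1,\dots,G$. Each bandit of the current group chases its copy, and follows it once they meet. When all of them follow, the next group becomes current; group $G$ remains current until the cycle ends. Earlier groups keep following, and later groups are parked. The cycle ends as soon as the copies are not typical, and at the latest after time $T=r^3$. If $t$ is then the current group, the bandits of groups $1,\dots,t$ are dealt again into $t$ groups.

\emph{Feasibility.} While group $t$ is current, the earlier groups consume at most $(t-1)hm'+FD_G\one$. The current group and the bandits set aside consume at most $2FLh\one$. A later group $s$ consumes at most $M_s$. As $m'\ge0$, the total is at most $rm'+\Delta\one=rm$.

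Only one copy changes at a time. So, at the end of a cycle, the population of groups $1,\dots,t$ is within $D_t+2+2Lh$ of $th\bar y$. This also holds if the cycle ends at once, since then $t=1$. After dealing, each group $s\le t$ is within $\delta_t\le\delta_s$ of $h\bar y$. It is $M_s$-viable by Theorem~\ref{th:cone}(iii). The parked groups remain viable, so the next cycle can start.

\emph{Cost.} Each count in the definition of typical copies is binomial with $th$ trials. By Hoeffding's inequality, it deviates from its mean by more than $2\sqrt{th\log r}$ with probability at most $2r^{-8}$. There are at most $GSA$ such counts. The joint law of the copies is the same at the start and after every tick, given the tick times. The mean number of ticks in time $T$ is at most $LrT$. Hence a cycle ends early with probability $O(r^{-3})$.

Given the past, the mean cost of the following bandits in a cycle is at most that of all copies over time $T$, which is at most $TrC(y)$. The mean time during which some bandit of the groups is not following is $O(r)$. During that time, events occur at rate $O(r)$ and each causes $O(r)$ impulses. This adds a mean cost $O(r^3)=O(T)$.

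A cycle thus has conditional mean cost at most $T(rC(y)+O(1))$, conditional mean length at least $T(1-O(r^{-3}))$, and length at most $T$. By Wald's argument, the mean number of cycles started by time $\tau$ is at most $(\tau+T)/\big(T(1-O(r^{-3}))\big)$. Including the bandits set aside, the average cost is at most $rC(y)+O(h)\le rV^*+O(\sqrt{r\log r})$. \qed

\subsection{Proof of Corollary \ref{cor:lp}}

Let $y\in\cY^*$. The vector $k\bar y$ is an average of populations with $k$ bandits per class, obtained by rounding its coordinates up or down. By Theorem~\ref{th:cone}(iii), these are $(km+\beta\one)$-viable. Hence $V_k\le V^*$.

If $y$ is feasible for $V_k$, then $(\bar y,m+(\beta/k)\one)\in\Gamma$. By \eqref{eq:slater}, $(1-\theta)y+\theta y^\circ\in\cY^*$ for $\theta=\beta/(\beta+\eta k)$. Since $C(y^\circ)\le SA$, the error bound follows.

Finally, the largest closed set of Lemma~\ref{lem:closed} is found by repeatedly deleting populations that have no suitable plan. For a fixed model, the numbers of populations and of integer plans are polynomial in $k$. \qed

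\section{Proofs of undecidability}

Let $\mathcal M$ be a finite set of rational stochastic $H\times H$ matrices, and let $v\in\mathbb Q^H$. Define the set of probability vectors
\[
\cQ=\{\pi:\ \pi P_1\cdots P_k\,v\le0\text{ for all }k\ge0\text{ and }P_1,\dots,P_k\in\mathcal M\}.
\]
We use the following theorem of \citet{nh}; see \citet[Section 1.1 and Theorem 1]{rote}. \emph{Given $\mathcal M$, a rational probability vector $\pi^0$ and a $0$--$1$ vector $\chi$, it is undecidable whether some product satisfies $\pi^0P_1\cdots P_k\chi>1/2$.} With $v=\chi-\frac12\one$, it is therefore undecidable whether $\pi^0\in\cQ$.

The reduction has three steps. We express the matrix products by rules that change one coordinate at a time. We enforce these rules by linear tests on a population. We then encode all the tests in two resources, or in the classical constraint.

\subsection{From matrices to rules}

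A \emph{rule} on $\mathbb R^I$ is a pair $(b,\ell)$. Here $b=\pm e_i$ for some $i\in I$, and $\ell$ is a rational affine function with $\ell(x+tb)=\ell(x)-t$. Applying the rule maps $x$ to $x+\ell(x)^+b$. The \emph{orbit} of a point consists of all points obtained from it by applying finitely many rules in any order.

\begin{lem}\label{lem:program}
From $(\mathcal M,v,\pi^0)$ one can construct a finite set $I$, rules $(b_j,\ell_j)_{1\le j\le J}$, a rational affine function $\ell_0$, a point $x^0\in\{0,1\}^I$ and a rational affine map $\pi\mapsto x^\pi$ with the following properties. Call a point \emph{safe} if $\ell_0\le0$ on its orbit. For every probability vector $\pi$, the orbits of $x^0$ and $x^\pi$ lie in $[0,1]^I$. The point $x^\pi$ is safe if and only if $\pi\in\cQ$, and $x^0$ is safe if and only if $\pi^0\in\cQ$.
\end{lem}

\begin{proof}
We use two arrays $\rho,\rho'$ of $H$ registers. A register is either empty, with value $0$, or stores a number $\alpha\in[0,1]$ as the value $(1+\alpha)/2$.

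Build a flow chart with a node called the hub. An initial path of $H$ nodes fills $\rho$ with $\pi^0$ and leads to the hub. For each $P\in\mathcal M$ there is a cycle through the hub with $4H$ further nodes. If $\rho$ stores $\pi$, these nodes fill $\rho'$ with $\pi P$, empty $\rho$, copy $\rho'$ into $\rho$, and empty $\rho'$. Each node handles one register. The chart has no cycles of length one or two.

A node $c$ other than the hub has a direction $b_c$ and an affine \emph{gap} $\gamma_c$. If it fills register $i$, then $b_c=e_i$ and $\gamma_c$ is the value to be written minus $x_i$. That value is an affine function of other registers. If it empties register $i$, then $b_c=-e_i$ and $\gamma_c=x_i$. The gap is at least $1/2$ before the node is executed, and $0$ afterwards. The hub has gap $0$ and always counts as executed.

The coordinates in $I$ are the registers and one flag $z_c$ per node. Put $d_c=1-z_c+\sum_{c''\ne c}z_{c''}$. Let $\pi(x)=2\rho-\one$, and let the integer $\Lambda$ exceed $1+2|\gamma_c(x)|+|\pi(x)v|$ for all $c$ and all $x\in[0,1]^I$. The rules are
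\[
\begin{array}{lll}
\text{execute a node $c$ other than the hub:}& b=b_c,&\ell=\gamma_c-\Lambda d_c;\\
\text{raise the flag at the end of an arc $c\to c'$:}& b=e_{c'},&\ell=1-z_{c'}-2\gamma_c-\Lambda(d_c-z_{c'});\\
\text{lower the flag at the start of an arc $c\to c'$:}& b=-e_c,&\ell=z_c-\Lambda(d_{c'}-z_c).
\end{array}
\]
Put $\ell_0=\pi(x)v-\Lambda d_{\rm hub}$. At $x^0$ all registers are empty, and only the first flag of the initial path is raised. At $x^\pi$ the array $\rho$ stores $\pi$, $\rho'$ is empty, and only the flag of the hub is raised.

When the flags are $0$ or $1$, each factor that multiplies $\Lambda$ is a non-negative integer, and the function can be positive only if this factor is zero. There are three cases.
\begin{itemize}
\item Only $z_c$ is raised and $c$ is not yet executed. Since $1-2\gamma_c\le0$, the only rule with $\ell>0$ is the one that executes $c$.
\item Only $z_c$ is raised and $c$ is executed. The rules with $\ell>0$ are those that raise a successor of $c$, and they have $\ell=1$.
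\item The flags $z_c,z_{c'}$ of an arc $c\to c'$ are raised and $c$ is executed. The only rule with $\ell>0$ lowers $z_c$, and it has $\ell=1$.
\end{itemize}
So the orbits consist exactly of the configurations of the flow chart. On them, $\ell_0=\pi(x)v$ when only the flag of the hub is raised, and $\ell_0\le0$ otherwise.
\end{proof}

\subsection{From rules to linear tests}\label{sec:tests}

We use $|I|+2$ classes of $r$ bandits with states $0$ and $1$. There is a class of \emph{switches} for each $i\in I$, a class of \emph{slack} bandits and a class of \emph{coins}. Let $x_i$, $s$ and $\zeta$ be the fractions in state $1$ in these classes. Coins change state at random. A switch or slack bandit can change state only if the controller \emph{arms} it.

Let $u_j$ be $1/r$ times the number of armed switches whose flip would move $x$ in direction $b_j$. Choose an integer $R\ge4$ with $\ell_j\le R/4$ on $[0,1]^I$ for $0\le j\le J$. The \emph{tests} are the inequalities $g_j\le0$, where
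\[
g_0=\ell_0(x)-R(1-\zeta+s),\qquad g_j=\ell_j(x)-R(1-\zeta+s)-Ju_j\quad(1\le j\le J).
\]
All tests hold if $\zeta\le3/4$, and all $g_j\le-3$ if $s=1$. We can write $rg_j=\sum_k\varphi_j(k)$, where the rational number $\varphi_j(k)$ depends only on the class and state of bandit $k$ and on whether it is armed. Let $\Phi$ be an integer bound on all $|\varphi_j(k)|$.

A switch costs $1$ when its state differs from the one prescribed by $x^0$, and a slack bandit costs $1$ in state $1$. Coins cost nothing. The total cost rate is $r(\|x-x^0\|+s)$.

\begin{lem}\label{lem:game}
Let $x^*$ be $x^0$ or one of the points $x^\pi$, and let $\cP$ be the convex hull of its orbit.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $x^*$ is safe, $x\in\cP$ and $s\ge J/r$. Then switches can be armed so that all tests hold, and $x$ stays in $\cP$ whichever of them flip. None is armed if $\zeta\le3/4$.
\item Suppose that $x^*$ is not safe. Then there is $\varepsilon>0$ such that, for all large $r$ and all $\sigma\in[0,\varepsilon]$, no set $X$ that contains a point within $\varepsilon$ of $x^*$ satisfies
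\begin{equation}\label{eq:X}
\ell_0\le\sigma\text{ on }X,\qquad\text{and}\qquad x+b_j/r\in X\ \text{ whenever }x\in X,\ j\ge1,\ \ell_j(x)>\sigma .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(a) Write $x$ as an average of points of the orbit, and apply rule $j$ to each of them. Since $\ell_j^+$ is convex, the average moves by at least $\ell_j(x)^+$ in direction $b_j$. Hence
\begin{equation}\label{eq:segment}
x+tb_j\in\cP\qquad\text{for }0\le t\le\ell_j(x)^+ .
\end{equation}
For each $j\ge1$ with $E_j=\ell_j(x)-R(1-\zeta+s)>0$, arm $\lceil rE_j/J\rceil$ switches of direction $b_j$. The sets chosen for different $j$ may overlap. As $s\ge J/r$, this number is at most $r\ell_j(x)/J$. Enough switches exist, by \eqref{eq:segment} and $\cP\subset[0,1]^I$. The tests with $j\ge1$ now hold, and test $0$ holds because $\ell_0\le0$ on $\cP$.

Any set of flips leads to a point $x+\sum_jt_jb_j$ with $0\le t_j\le\ell_j(x)^+/J$. This is the average of the points $x+Jt_jb_j$, which lie in $\cP$ by \eqref{eq:segment}.

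(b) Let $X$ satisfy \eqref{eq:X} and let $x\in X$. Add $b_j/r$ as long as $\ell_j>\sigma$. This gives a point of $X$ within $\sigma+1/r$ of $x+\ell_j(x)^+b_j$. Now fix a finite sequence of rules that leads from $x^*$ to a point where $\ell_0>0$. The rules and $\ell_0$ are Lipschitz. For small $\varepsilon$ and large $r$, following this sequence inside $X$ therefore gives a point with $\ell_0>\varepsilon\ge\sigma$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:two}}

\emph{The model.} Coins flip at rate $1$, and so do armed switches and armed slack bandits. In addition, the action of each of these two-state bandits contains a \emph{label} $j\in\{0,\dots,J\}$, which does not affect its motion. We add $|I|+2$ classes of \emph{signals}. A signal has states $0,\dots,J$ and no cost. It is uncontrolled, and jumps to each other state at rate $1/(J+1)$. Assumption (A1) holds. Put
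\[
\omega_j=2\Phi\,\big(j^2,(J-j)^2\big),\qquad\lambda_j=(1-j/J,\ j/J).
\]
Then $\lambda_j\cdot\one=1$ and $\lambda_j\cdot(\omega_i-\omega_j)=2\Phi(i-j)^2$.

A two-state bandit $k$ with label $j$ consumes $\omega_j+\varphi_j(k)\one$. A signal in state $j$ consumes $-\omega_j$. The budget is $m=0$. Adding one constant vector to every consumption, and $K$ times that vector to the budget, makes $f$ non-negative without changing the problem. We suppress this shift. The construction has two properties.
\begin{enumerate}[label=(P\arabic*)]
\item If $g_j\le\sigma$ for all $j$, then some choice of labels has total consumption at most $r\sigma\one$.
\item If all signals are in state $j$ and the total consumption is at most $r\sigma\one$, then $g_j\le\sigma$.
\end{enumerate}
For (P1), match the two-state bandits with the signals uniformly at random, and label each by the state of its partner. The vectors $\omega$ cancel. What remains is $\one$ times a number whose mean is an average of the $rg_j$. Some matching does at least as well as the mean.

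For (P2), let $j_k$ be the label of bandit $k$. The scalar product of $\lambda_j$ with the total consumption is
\[
\sum_k\big(2\Phi(j_k-j)^2+\varphi_{j_k}(k)\big)\ge\sum_k\varphi_j(k)=rg_j .
\]

Start with $s=1$ and the other states arbitrary. If nothing is ever armed, (P1) applies at all times with $\sigma=-3$. Hence (A2) holds.

\emph{The achievable region.} For $x\in[0,1]^I$, let $\xi(x)$ be the vector of state frequencies with switch fractions $x$, $s=0$, $\zeta=1/2$ and uniform signals. It equals $\bar y$ for the $y\in\cY$ that arms nothing and uses uniform labels. This $y$ has $f(y)=\frac1{J+1}\sum_jg_j\,\one\le0$. Thus $\xi(x)$ is in the achievable region if and only if $(\xi(x),m)\in\Gamma$. Let $x^*$ be as in Lemma~\ref{lem:game}.

Suppose that $x^*$ is safe and rational. By Lemma~\ref{lem:game}(a) and (P1), every population with $x\in\cP$ and $s=J/r$ is viable. Take $x=x^*$ and let $r\to\infty$ along suitable multiples. Theorem~\ref{th:cone}(i) and (ii) give $(\xi(x^*),m)\in\Gamma$.

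Conversely, suppose that $(\xi(x^*),m)\in\Gamma$. Put $\sigma=\beta/r$. Let $X$ be the set of values of $x$ among the $r(m+\sigma\one)$-viable populations with $r$ bandits per class and $s=0$. By Theorem~\ref{th:cone}(iii), $X$ contains a point within $O(1/r)$ of $x^*$. From any such population, and for any $j$, chance can bring all coins to $1$ and all signals to $j$ while nothing else moves. The result is viable, so (P2) gives $g_j\le\sigma$ there. For $j=0$, this says that $\ell_0(x)\le\sigma$. For $j\ge1$ and $\ell_j(x)>\sigma$, it forces $u_j>0$, so $x+b_j/r\in X$. Thus \eqref{eq:X} holds for every $r$, and Lemma~\ref{lem:game}(b) shows that $x^*$ is safe.

\emph{Part (i).} The vector $y$ above with $\bar y=\xi(x^0)$ has cost $0$, so $\VR=0$. Every $y\in\cY$ of cost $0$ has $\bar y=\xi(x^0)$, since coins and signals are uncontrolled and irreducible. Hence $V^*=0$ if and only if $x^0$ is safe. By Theorem~\ref{th:limit} and Lemma~\ref{lem:program}, the relaxation is exact if and only if $\pi^0\in\cQ$.

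\emph{Part (ii).} Take $H=4$ and a single matrix. States $1$ and $4$ are absorbing. States $2$ and $3$ stay in place with probabilities $1/2$ and $1/4$, and otherwise move to $4$. With $v=(-1,1,-1,0)$,
\[
\cQ=\Big\{\pi:\ \pi_2\le\inf_{k\ge0}\big(2^k\pi_1+2^{-k}\pi_3\big)\Big\}.
\]
This convex set has interior points in the simplex, so its rational points are dense in it. The set of $\pi$ for which $\xi(x^\pi)$ is achievable is closed, lies in $\cQ$ and contains the rational points of $\cQ$. It therefore equals $\cQ$.

If the achievable region were semialgebraic, so would be $\cQ$. The same would hold for the function $\pi_1\mapsto\inf_k(2^k\pi_1+2^{-k-2})$ near $0$, whose graph bounds the section $\pi_3=1/4$. This function has infinitely many corners, whereas a semialgebraic function of one variable has finitely many.

\emph{Two actions.} The model above has no impulses. To obtain two actions, replace each state by a cycle of states, one for each of its actions. In each new state, one action is the original one and the other is a free impulse to the next state of the cycle. Viability, optimal costs and $\VR=0$ are unchanged. By Theorem~\ref{th:limit}, applied to all state-dependent costs, the old achievable region is the image of the new one under the linear map that merges each cycle. Both statements follow for the new model. \qed

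\subsection{Proof of Theorem \ref{th:classical}}

\emph{The model.} We use the $K=(|I|+2)r$ bandits and the costs of Appendix~\ref{sec:tests}. Initially $x=x^0$, $s=1$ and $\zeta=0$. Let $N$ be a common denominator of the numbers $\varphi_j(k)$, and put $\tau=2N\Phi$. Time is divided into frames. A frame has an opening block followed by blocks $0,\dots,J$, each of $\tau$ slots.
\begin{itemize}
\item A bandit is armed for the frame if it is active at least once in the opening block. Since $\tau\ge2$, any set of bandits can be armed.
\item In block $j$, bandit $k$ must be active in at least $\tau/2+N\varphi_j(k)$ slots. Otherwise it is \emph{lost}: it enters an absorbing state that costs $1$ per slot.
\item At the end of the frame, each armed switch or slack bandit flips with probability $1/2$, and each coin is redrawn uniformly.
\end{itemize}
A finite state suffices to record the position in the frame, the arming and the number of activations. The demands in block $j$ are integers in $[0,\tau]$ with sum $K\tau/2+Nrg_j$. They can be met with at most $K/2$ activations per slot if and only if $g_j\le0$. For sufficiency, assign the demands to consecutive slots cyclically, one bandit after another \citep{mcn}.

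In the relaxed problem, arm the slack bandits until they reach state $0$, arm nothing else, and meet every demand exactly. The mean of $\zeta$ is $1/2$, so the mean of each $g_j$ is negative and the time-average constraint holds. Hence $\VR=0$.

\emph{The case $\pi^0\in\cQ$.} Let $r\ge J$. We repeat three phases, always meeting the demands.
\begin{enumerate}
\item Arm switches as in Lemma~\ref{lem:game}(a). Keep $J$ slack bandits in state $1$, and arm the others until they reach state $0$. The phase ends when $x\ne x^0$.
\item Arm switches as in Lemma~\ref{lem:game}(a), and arm the slack bandits in state $0$, until $s=1$.
\item Arm exactly the switches that differ from $x^0$, until $x=x^0$.
\end{enumerate}
The tests hold in the first two phases by the lemma, and in the third because $s=1$. So no bandit is lost.

The first phase can end only in a frame with $\zeta>3/4$. By Hoeffding's inequality, a frame has this property with probability at most $e^{-r/8}$. Thus the mean number of rounds started in $T$ frames is at most $1+Te^{-r/8}$. An armed bandit flips after two frames on average. So, in each round, the cost rate exceeds $J$ during at most $6K$ frames on average. Therefore $C_r^*\le J+6K^2e^{-r/8}$, which is bounded in $r$.

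\emph{The case $\pi^0\notin\cQ$.} The joint problem is a finite Markov decision process, so it has an optimal stationary deterministic policy \citep[Theorem 9.1.8]{put}. Consider a recurrent class that can be reached from the initial state. The set of lost bandits is fixed on this class; let it have $\delta r$ elements. If all bandits are lost, the cost rate is $K$, so assume otherwise.

Count a lost switch or slack bandit as unarmed and in its state of cost zero, and a lost coin as being in state $1$. The cost rate is then $r(\|x-x^0\|+s+\delta)$, and it is constant during a frame. No further bandit is lost, and each lost one would have demanded at most $\tau$ slots. Hence $g_j\le\tau\delta$ for all $j$ in every frame.

Fix a state of the class at the start of a frame, with values $x'$ and $s$, and put $\sigma=Rs+\tau\delta$. Let $X$ be the set of values of $x$ at the starts of frames in the class that have the same $s$. With positive probability nothing flips and all coins are redrawn as $1$. The tests of the next frame then give $\ell_0(x)\le\sigma$, and $u_j>0$ whenever $\ell_j(x)>\sigma$. In the latter case, with positive probability one switch of direction $b_j$ flips and no other switch or slack bandit does. So $X$ satisfies \eqref{eq:X}.

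By Lemma~\ref{lem:game}(b), for large $r$ either $\sigma>\varepsilon$ or $\|x'-x^0\|>\varepsilon$. The cost rate is therefore at least $\varepsilon r/\max\{R,\tau\}$ throughout the class, and $\liminf_rC_r^*/r>0$.

Thus $C_r^*/r\to\VR$ if and only if $\pi^0\in\cQ$, which is undecidable. \qed

\end{document}
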